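# The best kernel for online functional learning without slope regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Tang, Fan and Guo observed that online gradient descent with a suitably chosen kernel predicts at a polynomial rate for every square integrable slope in the functional linear model. We ask how much the choice of kernel can give, and answer this for every continuous covariance of infinite rank. The best source exponent is $1/(2+2\nu)$, where $\nu\in[0,1]$ is a new index that counts modes of the predictor per unit volume. Over all Mercer kernels and all step-sizes in the usual range, the best rate exponent is $1/(2+\nu)$ online and $1/(1+\nu)$ with a known horizon. The index lies between the capacity exponent and the embedding index, and can differ from either. For a natural family of predictors, no Mercer kernel reaches the minimax exponent, but a kernel with a skew-symmetric part does. For another predictor, every Mercer kernel that is optimal for prediction produces unbounded slope estimates.

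**Keywords:** functional linear model, online learning, source condition, kernel selection, Grothendieck inequality

## 1 Introduction

We consider the functional linear model

$$Y=\langle\beta^*,X\rangle+\varepsilon. \tag{1}$$

The domain $\mathcal T$ is a compact Euclidean set, equal to the closure of its interior. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\mathcal T)$, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the $L^1$ and supremum norms. The slope $\beta^*$ belongs to $L^2$. The predictor $X$ is centered and has a continuous covariance function $C$. The noise is centered and independent of $X$, with variance $0<\sigma^2<\infty$.

For a continuous function $K$ on $\mathcal T\times\mathcal T$, let $L_Kf=\int K(s,\cdot)f(s)\,ds$. We call $K$ a Mercer kernel if it is also symmetric and positive semi-definite. We assume that $L_C$ has infinite rank, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$. Put $\mathscr L=L_C^{1/2}L_KL_C^{1/2}$.

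Given independent copies $(X_k,Y_k)$ of $(X,Y)$, the algorithm of Chen, Tang, Fan and Guo [3] is

$$\beta_1=0,\qquad \beta_{k+1}=\beta_k-\gamma_k(\langle\beta_k,X_k\rangle-Y_k)L_KX_k. \tag{2}$$

The excess risk of $\hat\eta_{n+1}=\langle\beta_{n+1},\cdot\rangle$ and its worst-case expectation are

$$\mathcal E(\hat\eta_{n+1})=\|L_C^{1/2}(\beta_{n+1}-\beta^*)\|^2,\qquad \mathcal R_n=\sup_{\|\beta^*\|\le1}\mathbb E\,\mathcal E(\hat\eta_{n+1}).$$

The kernel does not depend on $n$. The step-sizes are deterministic and, as in the analysis of [3], satisfy

$$\gamma_k\ge0,\qquad \gamma_k\|\mathscr L\|_{\mathsf{op}}\le1. \tag{3}$$

We distinguish two settings, without prescribing the form of the steps.

- The *online* setting. One infinite sequence $\{\gamma_k\}$ serves for all $n$.
- The *finite-horizon* setting. The steps $\gamma_1,\dots,\gamma_n$ may depend on $n$.

The rates in [3] rest on two assumptions.

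**(A1)** $L_C^{1/2}\beta^*\in\mathscr L^\theta(L^2)$ for some $\theta>0$.

**(A2)** There is $c<\infty$ with $\mathbb E\langle\beta,X\rangle^4\le c(\mathbb E\langle\beta,X\rangle^2)^2$ for all $\beta\in L^2$.

For $\theta\le1/2$ they give the rate $n^{-2\theta/(2\theta+1)}\log n$. We say that a Mercer kernel *supplies* $\theta$ if (A1) holds with this exponent for every $\beta^*\in L^2$. Theorem 3 and Remark 2 of [3] show that

$$L_K^\omega\succeq\delta L_C^\tau\quad(\delta,\omega,\tau>0,\ \omega+\tau\ge1)\quad\Longrightarrow\quad K\text{ supplies }\frac{\omega}{2\omega+2\tau}. \tag{4}$$

It is suggested there that any $\theta<1/2$ can be obtained by choosing $K$ well. Guo, Guo and Shi [7] remove the logarithm under a capacity condition, and also use (4) to dispense with slope regularity. The minimax theory of batch estimators [2, 8, 13] takes the kernel as given and defines the class of slopes through it.

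To our knowledge, nobody has asked how far the choice of kernel can go. Define

$$\theta^*(C)=\sup\{\theta:\text{ some Mercer kernel supplies }\theta\}.$$

We determine $\theta^*(C)$, and show that it governs the best performance of (2) itself.

Throughout, $\lesssim$ and $\asymp$ hide positive constants that do not depend on the running variables, such as $n$, $j$ or $\lambda$.

## 2 Main Results

Let $\mathcal H_C=L_C^{1/2}(L^2)$ be the reproducing kernel Hilbert space of $C$, with $\|g\|_C^2=\sum_j\langle g,\phi_j\rangle^2/\lambda_j$. A nonzero subspace $E\subset\mathcal H_C$ has *level* $\lambda$ if

$$\lambda\|g\|_C^2\le\|g\|^2\quad\text{for all }g\in E.$$

The largest dimension of such a subspace is $N(\lambda)=\#\{j:\lambda_j\ge\lambda\}$. We measure the room that $E$ occupies by

$$\operatorname{vol}(E)=\sup_{0\ne g\in E}\frac{\|g\|_1^2}{\|g\|^2}.$$

If all functions in $E$ vanish outside a set $S$, then $\operatorname{vol}(E)\le|S|$. For $0<\lambda\le\lambda_1$, define

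$$D(\lambda)=\sup_{E\text{ of level }\lambda}\frac{\dim E}{\operatorname{vol}(E)},\qquad \nu_C=\limsup_{\lambda\downarrow0}\frac{\log D(\lambda)}{\log(1/\lambda)}.$$

We call $\nu_C$ the *density index*. It lies in $[0,1]$ by (6) below.

**Theorem 1.** *One has*

$$\theta^*(C)=\frac1{2+2\nu_C}.$$

*Moreover, a single Mercer kernel $K^\star$ supplies every $\theta<\theta^*(C)$.*

The next theorem gives the optimal rate exponents. Its lower bounds allow the constants to depend on the slope.

**Theorem 2.** *Assume (A2).*

*(a) Online setting. If $0<a<1/(2+\nu_C)$, then $K^\star$ with $\gamma_k=\gamma_1k^{-a}$ and small $\gamma_1>0$ gives $\mathcal R_n=O(n^{-a})$. If $a>1/(2+\nu_C)$, then for every Mercer kernel and every sequence satisfying (3), there is a slope for which $\mathbb E\,\mathcal E(\hat\eta_{n+1})$ is not $O(n^{-a})$.*

*(b) Finite-horizon setting. If $0<a<1/(1+\nu_C)$, then $K^\star$ with $\gamma_k=\gamma_0n^{-k/n}$ and small $\gamma_0>0$ gives $\mathcal R_n=O(n^{-a})$. If $a>1/(1+\nu_C)$, then for every Mercer kernel and all schedules satisfying (3), there is a slope for which $\mathbb E\,\mathcal E(\hat\eta_{n+1})$ is not $O(n^{-a})$.*

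Here are some values. They are justified in Section 3 and Theorem 3.

| Predictor | $\lambda_j$ | $\nu_C$ | $\theta^*(C)$ | Online exponent | Finite-horizon exponent |
|---|---|---|---|---|---|
| Brownian motion | $\asymp j^{-2}$ | $1/2$ | $1/3$ | $2/5$ | $2/3$ |
| Uniformly bounded eigenfunctions | $\asymp j^{-b}$ | $1/b$ | $\frac b{2b+2}$ | $\frac b{2b+1}$ | $\frac b{b+1}$ |
| Legendre eigenfunctions | $j^{-b}$ | $2/b$ | $\frac b{2b+4}$ | $\frac b{2b+2}$ | $\frac b{b+2}$ |
| Narrow disjoint bumps | $4^{-j}$ | $1$ | $1/4$ | $1/3$ | $1/2$ |

**Remark 1.** The suggestion in [3] that all $\theta<1/2$ are available holds exactly when $\nu_C=0$. It fails for Brownian motion, and can fail even with exponentially decaying eigenvalues. The theorems of [3] are not affected. In fact, Theorem 2(a) shows that their online step-sizes give the optimal exponent once the kernel is optimal.

**Remark 2.** Suppose that $\lambda_j\asymp j^{-b}$ and the noise is Gaussian. Take $m=\lceil n^{1/(b+1)}\rceil$ and the slopes $m^{-1/2}\sum_{m<j\le2m}\pm\phi_j$. Changing one sign gives a Kullback–Leibler divergence $2n\lambda_j/(m\sigma^2)=O(1)$. By Assouad's lemma [19, Theorem 2.12], every estimator has worst-case risk $\gtrsim\lambda_{2m}\asymp n^{-b/(b+1)}$. Algorithm (2) with a Mercer kernel can reach this exponent if and only if $\nu_C=1/b$.

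Iteration (2) makes sense for a kernel that is not symmetric. Such a kernel can beat all Mercer kernels.

**Theorem 3.** *Let $\mathcal T=[-1,1]$, $b>2$ and $C(s,t)=\sum_{j\ge1}j^{-b}\phi_j(s)\phi_j(t)$, where $\phi_j$ is the normalized Legendre polynomial of degree $j-1$. Assume (A2). Then $\nu_C=2/b$. However, there is a continuous kernel, the sum of a Mercer kernel and a skew-symmetric one, for which both upper bounds of Theorem 2 hold with $\nu_C$ replaced by $1/b$.*

This covariance arises when an isotropic field on the sphere, with a power-law spectrum, is averaged over circles of latitude. The skew-symmetric part raises the finite-horizon exponent from $b/(b+2)$ to the minimax value $b/(b+1)$.

**Remark 3.** Several ingredients have earlier sources. Geometrically decaying steps, and their advantage over horizon-free steps, are studied in [6]. The smooth schedule used here appears in [12]. The limits of one pass with a given kernel are discussed in [16]. Skew-symmetric drifts are known to accelerate diffusions [9, 11]. Our lower bounds concern (2) under (3), and we do not decide the endpoint exponents in general.

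## 3 Discussions on the Density Index

Two indices are in common use [5, 20]. They are the capacity exponent and the embedding index,

$$s_C=\inf\Big\{a>0:\sum_j\lambda_j^a<\infty\Big\},\qquad \alpha_C=\inf\Big\{a\in(0,1]:\sup_t\sum_j\lambda_j^a\phi_j(t)^2<\infty\Big\}.$$

Apply Lemma 1 below to the kernel of the orthogonal projection onto $E$. Together with $\operatorname{vol}(E)\le|\mathcal T|$, this gives

$$\frac{N(\lambda)}{|\mathcal T|}\le D(\lambda)\le\frac\pi2\sup\big\{\|g\|_\infty^2:\ \lambda\|g\|_C^2\le\|g\|^2=1\big\}. \tag{5}$$

If $a\le1$ and $\sum_j\lambda_j^a\phi_j^2$ is bounded, the Cauchy–Schwarz and Hölder inequalities give $\|g\|_\infty^2\lesssim\|g\|^{2-2a}\|g\|_C^{2a}$. By Mercer's theorem this applies with $a=1$. Hence $D(\lambda)$ is finite, and

$$0\le s_C\le\nu_C\le\alpha_C\le1. \tag{6}$$

The three indices coincide when the eigenfunctions are uniformly bounded. This gives the first two rows of the table.

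To separate the indices, partition $[0,1]$, up to a null set, into intervals $I_j,J_j$ with $|I_j|\asymp j^{-2}$ and $|J_j|\asymp j^24^{-j}$. Let $u_j$ and $w_j$ be the tent functions of unit $L^2$ norm on $I_j$ and $J_j$. The series $\sum_j4^{-j}w_j(s)w_j(t)$ converges uniformly, and defines a covariance with $s_C=0$. The line spanned by $w_j$ has level $4^{-j}$ and volume at most $|J_j|$. So $\nu_C=1$, which is the last row.

The next example shows that (4) can miss the optimum by the largest possible amount. It also shows that prediction and estimation can be incompatible.

**Theorem 4.** *There is a Gaussian predictor on $[0,1]$ with $L_C$ injective and $\nu_C=0$. Thus $\theta^*(C)=1/2$, and every finite-horizon exponent below $1$ is attainable. Yet the following hold for every Mercer kernel $K$.*

*(a) If $L_K^\omega\succeq\delta L_C^\tau$ with $\delta,\omega,\tau>0$, then $\tau\ge\omega$. So (4) never gives more than $\theta=1/4$.*

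*(b) If the steps satisfy (3) and $\sup_n\mathbb E\|\beta_{n+1}\|<\infty$ for every slope, then $\mathcal R_n\gtrsim n^{-1/2}/\log n$ for large $n$.*

*Proof.* Let $f_j=j^{-1}u_j+(1-j^{-2})^{1/2}w_j$. On each $I_j\cup J_j$, apply Gram–Schmidt to continuous functions vanishing at the endpoints. This completes $\{f_j\}$ to an orthonormal basis of $L^2$ by continuous functions $\psi_i$. Put $\mu_i=\exp(-\sum_{l\le i}\|\psi_l\|_\infty)$ and

$$C(s,t)=\sum_j4^{-j}f_j(s)f_j(t)+\sum_i\mu_i\psi_i(s)\psi_i(t).$$

Both series converge uniformly, since $4^{-j}\|f_j\|_\infty^2\lesssim j^{-2}$ and $\|\psi_l\|_\infty\ge1$. The operator $L_C$ is injective. Also $\|f_j\|_\infty^2\asymp4^j/j^2$, so $\alpha_C=1$.

Let $\lambda$ be small and $L=\log(1/\lambda)$. Take $g$ with $\lambda\|g\|_C^2\le\|g\|^2=1$, and write $g=\sum_ja_jf_j+g^\perp$ with $g^\perp$ orthogonal to all $f_j$. The eigenvalues below $\lambda^2$ carry at most $\lambda$ of its squared norm. There are $O(L)$ other eigenvalues, and $\sum_{\mu_i\ge\lambda^2}\|\psi_i\|_\infty\le2L$. Hence

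$$\|g^\perp\|\le2L\|g\|_1+\sqrt\lambda.$$

Since $\langle g,u_j\rangle=a_j/j+\langle g^\perp,u_j\rangle$, we also have $|a_j|\lesssim j^2\|g\|_1+j\|g^\perp\|$. Summing over the indices with $4^{-j}\ge\lambda^2$ gives $1\lesssim L^3(\|g\|_1+\sqrt\lambda)$. Therefore $\|g\|_1\gtrsim L^{-3}$, so $D(\lambda)\lesssim L^7$ and $\nu_C=0$.

For (a), the Löwner–Heinz inequality lets us assume $\omega\le1$. By Jensen's inequality,

$$\delta(1-j^{-2})4^{-j\tau}\le\langle w_j,L_K^\omega w_j\rangle\le\langle w_j,L_Kw_j\rangle^\omega\lesssim\|w_j\|_1^{2\omega}\lesssim(j^24^{-j})^\omega.$$

This forces $\tau\ge\omega$.

For (b), we may assume $\mathscr L\ne0$, since otherwise the risk does not change with $n$. Taking expectations in (2) gives $\mathbb E\beta_{n+1}=R_n\beta^*$, where

$$R_n=L_KL_C^{1/2}p(\mathscr L)L_C^{1/2},\qquad p(x)=\sum_{k\le n}\gamma_k\prod_{i<k}(1-\gamma_ix).$$

The uniform boundedness principle gives $\|R_n\|_{\mathsf{op}}\le M$ for all $n$. On the spectrum of $\mathscr L$, (3) gives $0\le p(x)\lesssim n$ and $xp(x)\le1$. Since $\|L_Kf\|_\infty^2\le\max_tK(t,t)\,\langle f,L_Kf\rangle$,

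$$\|R_nf_j\|_\infty^2\lesssim\|\mathscr L^{1/2}p(\mathscr L)L_C^{1/2}f_j\|^2\lesssim n4^{-j}.$$

Pairing separately with $u_j$ and $w_j$, we obtain $\langle R_nf_j,f_j\rangle\le M/j+A\sqrt n\,j4^{-j}$ for a constant $A$. Take the least $j$ for which the second term is at most $1/4$. Then $4^{-j}\asymp n^{-1/2}/\log n$, and $M/j\le1/4$ for large $n$. Consequently $\mathcal R_n\ge\|L_C^{1/2}(R_nf_j-f_j)\|^2\ge4^{-j-1}$. $\square$

The kernel $K^\star$ depends on $C$. The cost of knowing only the smoothness of the predictor can also be found exactly.

**Theorem 5.** *Let $\mathcal T=[0,1]$ and $0<H<1$. Let $\mathcal C_H$ consist of the covariances of infinite rank with $\mathbb E(X(s)-X(t))^2\le|s-t|^{2H}$. Then*

$$\min_{C\in\mathcal C_H}\theta^*(C)=\frac{2H+1}{4H+4}.$$

*In contrast, the supremum of the exponents that one Mercer kernel supplies for all $C\in\mathcal C_H$ is $H/(2H+1)$.*

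*Proof.* Every $g\in\mathcal H_C$ satisfies $|g(s)-g(t)|\le\|g\|_C|s-t|^H$. For $g$ as in (5), averaging over an interval of length $r\le1$ gives $\|g\|_\infty\le r^{-1/2}+\lambda^{-1/2}r^H$. The choice $r=\lambda^{1/(2H+1)}$ shows that $\nu_C\le1/(2H+1)$. By (6), equality holds for the eigenfunctions $\sqrt2\cos(\pi jt)$ with eigenvalues $aj^{-2H-1}$. This covariance lies in $\mathcal C_H$ for small $a$. Theorem 1 gives the first claim.

Next, let $h_I$ be the tent of height one on an interval $I$. Put $K_m(s,t)=\sum_Ih_I(s)h_I(t)$, summed over the dyadic intervals of length $r=2^{-m}$. Comparing $g$ on $I$ with its weighted mean $2\langle g,h_I\rangle/r$ gives

$$\|g\|^2\le2r^{2H}\|g\|_C^2+8r^{-1}\langle g,L_{K_m}g\rangle.$$

So $K=\sum_mm^{-2}K_m$ satisfies condition (iii) of Lemma 3 for every $\nu>1/(2H)$. It therefore supplies every $\theta<H/(2H+1)$.

Conversely, let $K$ be any Mercer kernel. For each $m$, some $e_m(t)=\sqrt2\cos(\pi kt)$ with $2^m\le k<2^{m+1}$ satisfies $\langle e_m,L_Ke_m\rangle\le2^{-m}\operatorname{Tr}L_K$. The covariance with eigenpairs $(a4^{-mH},e_m)$ lies in $\mathcal C_H$ for small $a$, because $\sum_m4^{-mH}\min(1,4^mx^2)\lesssim x^{2H}$. Suppose that $K$ supplies $1/(2+2\nu)$ for this covariance, with $\nu>0$. Test condition (iii) on $e_m$ with $\lambda=a4^{-mH}/2$. This gives $1\lesssim4^{mH\nu}2^{-m}$, so $\nu\ge1/(2H)$. $\square$

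## 4 Proofs of the Main Results

We begin by bounding the mass that a Mercer kernel can place on a subspace. This is the little Grothendieck inequality, and we recall its Gaussian proof [1, 17].

**Lemma 1.** *Let $K$ be a Mercer kernel with $K(t,t)\le\kappa^2$, and let $g_1,\dots,g_m$ be an orthonormal basis of a subspace $E\subset L^2$. Then*

$$\sum_i\langle g_i,L_Kg_i\rangle\le\frac\pi2\kappa^2\operatorname{vol}(E).$$

*Proof.* By Mercer's theorem it suffices to treat $K(s,t)=u(s)\cdot u(t)$, with $u$ valued in some $\mathbb R^d$ and $|u|\le\kappa$. Let $Z$ be a standard Gaussian vector and $h(t)=|u(t)|\operatorname{sign}(Z\cdot u(t))$. Then $\mathbb E[Zh(t)]=\sqrt{2/\pi}\,u(t)$. Bessel's inequality for the coordinates of $Z$ gives

$$\mathbb E\langle g_i,h\rangle^2\ge\big|\mathbb E[Z\langle g_i,h\rangle]\big|^2=\frac2\pi\langle g_i,L_Kg_i\rangle.$$

Finally, $\sum_i\langle g_i,h\rangle^2=\sup_{g\in E,\|g\|=1}\langle g,h\rangle^2\le\kappa^2\operatorname{vol}(E)$. $\square$

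The next lemma is the main step. It shows that, up to a logarithm, Lemma 1 is the only obstruction. The conclusion resembles Nash's inequality [14], with a kernel form in place of the squared $L^1$ norm. The separation argument is of the type used for factorization theorems [17].

**Lemma 2.** *For $0<\lambda\le\lambda_1$ there is a Mercer kernel $K_\lambda$ with $K_\lambda(t,t)\le1$ such that, for all $g\in\mathcal H_C$,*

$$\|g\|^2\le\lambda\|g\|_C^2+4D(\lambda)\big(1+\log N(\lambda)\big)\langle g,L_{K_\lambda}g\rangle. \tag{7}$$

*Proof.* Put

$$d=2D(\lambda)(1+\log N(\lambda)),\qquad \epsilon=\frac\lambda{1+2d|\mathcal T|},\qquad q(g)=\|g\|^2-\lambda\|g\|_C^2.$$

Let $V$ be the finite-dimensional span of the $\phi_j$ with $\lambda_j\ge\epsilon$. Let $\mathcal K$ be the convex set of quadratic forms $g\mapsto d\langle g,L_Kg\rangle$ on $V$, where $K$ is a Mercer kernel with diagonal at most one. We claim that some member of $\mathcal K$ dominates $q$ on $V$.

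Suppose not. Then $\mathcal K$ misses the open convex set of forms $k$ for which $k-q$ is positive definite. A nonzero linear functional separates the two sets. It is nonnegative on positive definite forms, so it can be written as $k\mapsto\sum_{i=1}^mk(g_i)$ with linearly independent $g_i\in V$. Thus

$$\sum_ik(g_i)\le\sum_iq(g_i)\quad\text{for all }k\in\mathcal K.$$

Write $g_a=\sum_ia_ig_i$ for $a\in\mathbb R^m$, and $w=\sup_{|a|=1}\|g_a\|_1^2>0$. Take $K(s,t)=h(s)h(t)$ with $h$ continuous and $|h|\le1$. The supremum of $\sum_i\langle g_i,h\rangle^2$ over such $h$ equals $w$. Hence

$$dw\le\sum_iq(g_i). \tag{8}$$

The right side is the trace of the form $a\mapsto q(g_a)$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, and suppose that $\mu_r>0$. Under $a\mapsto g_a$, the span of the first $r$ eigenvectors becomes an $r$-dimensional space $E$, on which

$$\|g_a\|^2\ge q(g_a)\ge\mu_r|a|^2\ge\frac{\mu_r}w\|g_a\|_1^2.$$

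So $E$ has level $\lambda$ and $\operatorname{vol}(E)\le w/\mu_r$. It follows that $r\le N(\lambda)$ and $\mu_r\le wD(\lambda)/r$. Summing over the positive eigenvalues bounds the trace by $dw/2$. This contradicts (8) and proves the claim.

Let $K_\lambda$ be a kernel given by the claim, and note that $\|L_{K_\lambda}\|_{\mathsf{op}}\le|\mathcal T|$. Split $g=g'+g''$ with $g'\in V$ and $g''\perp V$. Then $\|g''\|^2\le\epsilon\|g''\|_C^2$, and

$$\|g\|^2\le\lambda\|g'\|_C^2+d\langle g',L_{K_\lambda}g'\rangle+\|g''\|^2\le\lambda\|g'\|_C^2+2d\langle g,L_{K_\lambda}g\rangle+(1+2d|\mathcal T|)\|g''\|^2.$$

The choice of $\epsilon$ gives (7). $\square$

We now relate (7) to (A1). Spectral tail conditions such as (ii) below are standard in regularization theory [15].

**Lemma 3.** *Let $K$ be a Mercer kernel, let $\theta>0$, and let $P_x$ be the spectral projection of $\mathscr L$ for $[0,x]$. Consider the conditions*

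*(i) $K$ supplies $\theta$;*

*(ii) $\|P_xL_C^{1/2}\|_{\mathsf{op}}\lesssim x^\theta$ for $x>0$.*

*Then (i) implies (ii), and (ii) implies that $K$ supplies every $\theta'<\theta$. If $\theta=1/(2+2\nu)$ with $\nu>0$, then (ii) is equivalent to*

*(iii) for some $A<\infty$, one has $L_C\preceq\lambda I+A\lambda^{-\nu}\mathscr L$ for all $\lambda>0$.*

*Proof.* By Douglas' lemma [4], (i) is equivalent to $L_C^{1/2}=\mathscr L^\theta G$ with $G$ bounded. This gives (ii). Under (ii), $P_0L_C^{1/2}=0$, and for every $\beta$,

$$\sum_{m\ge0}4^{m\theta'}\|(P_{2^{-m}}-P_{2^{-m-1}})L_C^{1/2}\beta\|^2<\infty.$$

Hence $L_C^{1/2}\beta\in\mathscr L^{\theta'}(L^2)$.

Now let $\theta=1/(2+2\nu)<1/2$. We have $(I+t\mathscr L)^{-1}=\int_0^\infty t(1+tx)^{-2}P_x\,dx$ for $t>0$. So (ii) gives $\|(I+t\mathscr L)^{-1/2}L_C^{1/2}\|_{\mathsf{op}}^2\le A_1t^{-2\theta}$ for a constant $A_1$. Taking adjoints, $L_C\preceq A_1t^{-2\theta}(I+t\mathscr L)$. Setting $\lambda=A_1t^{-2\theta}$ gives (iii).

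Conversely, (iii) gives $\|P_xL_C^{1/2}\|_{\mathsf{op}}^2\le\lambda+A\lambda^{-\nu}x$. Take $\lambda=x^{2\theta}$. $\square$

For the stochastic analysis, write

$$\Pi_{i,n}=\prod_{i<k\le n}(I-\gamma_k\mathscr L),\qquad T_{i,n}=\sum_{i<k\le n}\gamma_k,\qquad e_k=\mathbb E\,\mathcal E(\hat\eta_k).$$

The next lemma is a two-sided form of the decomposition in [3, 7]. It needs no symmetry.

**Lemma 4.** *Assume (A2), and let $K$ be any continuous kernel. Then*

$$e_{n+1}=\|\Pi_{0,n}L_C^{1/2}\beta^*\|^2+\sum_{i=1}^n\gamma_i^2\tau_{i,n}\|\Pi_{i,n}\mathscr L\|_{\mathsf{HS}}^2$$

*for some numbers $\tau_{i,n}\in[\sigma^2,\sigma^2+ce_i]$.*

*Proof.* Let $z_k=L_C^{1/2}(\beta_k-\beta^*)$. Then $z_{k+1}=(I-\gamma_k\mathscr L)z_k+\gamma_k\zeta_k$, where

$$\zeta_k=\mathscr Lz_k+\big(\varepsilon_k-\langle\beta_k-\beta^*,X_k\rangle\big)L_C^{1/2}L_KX_k$$

are martingale differences. For $f\in L^2$, the variable $U=\langle L_C^{1/2}L_KX_k,f\rangle$ has second moment $\|\mathscr L^*f\|^2$. The conditional variance of $\langle\zeta_k,f\rangle$ is $\sigma^2\|\mathscr L^*f\|^2$ plus the conditional variance of $\langle\beta_k-\beta^*,X_k\rangle U$. By Cauchy–Schwarz and (A2), the latter is at most $c\|z_k\|^2\|\mathscr L^*f\|^2$.

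Iterate the recursion and use the orthogonality of martingale differences. To evaluate $\mathbb E\|\Pi_{i,n}\zeta_i\|^2$, sum the bounds above over $f=\Pi_{i,n}^*f_l$, where $\{f_l\}$ is an orthonormal basis. $\square$

**Lemma 5.** *Assume (A2), and let $K$ be continuous. Let $0<\rho<1$. Suppose that there are $A,\bar\gamma>0$ such that every product $\Pi=\prod_k(I-\gamma_k\mathscr L)$, with steps in $[0,\bar\gamma]$ summing to $T$, satisfies*

$$\|\Pi L_C^{1/2}\|_{\mathsf{op}}^2\le A(1+T)^{-\rho},\qquad \|\Pi\mathscr L\|_{\mathsf{HS}}^2\le A(1+T)^{-1-\rho}. \tag{9}$$

*Put $\mu=\rho/(1+\rho)$. For small $\gamma_1>0$, the steps $\gamma_k=\gamma_1k^{-\mu}$ give $\mathcal R_n\lesssim n^{-\mu}$. For small $\gamma_0>0$, the steps $\gamma_k=\gamma_0n^{-k/n}$ give $\mathcal R_n\lesssim(n^{-1}\log n)^\rho$ for $n\ge2$.*

*Proof.* Take all steps at most $\min\{1,\bar\gamma,\rho/(8Ac)\}$. For $u\in[T_{i,k},T_{i,k}+\gamma_i]$ we have $1+u\le2(1+T_{i,k})$. Hence, for $0<p\le2$,

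$$\sum_{i\le k}\gamma_i(1+T_{i,k})^{-p}\le4\int_0^{T_{0,k}}(1+u)^{-p}\,du. \tag{10}$$

Let $\|\beta^*\|\le1$. Lemma 4 and (10) with $p=1+\rho$ give $e_{k+1}\le A+\sigma^2/(2c)+\frac12\max_{i\le k}e_i$. By induction, the $e_k$ are uniformly bounded. Therefore

$$\mathcal R_n\lesssim(1+T_{0,n})^{-\rho}+\sum_{i\le n}\gamma_i^2(1+T_{i,n})^{-1-\rho}. \tag{11}$$

For the online steps, the first term is $O(n^{-(1-\mu)\rho})=O(n^{-\mu})$. The indices $i>n/2$ contribute $O(n^{-\mu})$ by (10). The other indices contribute $O(n^{1-2\mu}n^{-(1-\mu)(1+\rho)})=O(n^{-2\mu})$.

For the finite-horizon steps, let $h=n^{1/n}-1\asymp n^{-1}\log n$. Since $\gamma_{k-1}-\gamma_k=h\gamma_k$, we have

$$\gamma_i=\gamma_0/n+hT_{i,n}\lesssim h(1+T_{i,n}),\qquad T_{0,n}\asymp1/h.$$

By (10) with $p=\rho$, both terms of (11) are $O(h^\rho)$. $\square$

*Proof of Theorem 1.* Suppose that $K$ supplies $\theta$. If $\theta\ge1/2$, Douglas' lemma gives $L_C\preceq A\mathscr L$ for some $A$. This says that $\|g\|^2\le A\langle g,L_Kg\rangle$ on the infinite-dimensional space $\mathcal H_C$, contrary to the compactness of $L_K$. So $\theta=1/(2+2\nu)$ with $\nu>0$.

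Condition (iii) of Lemma 3 is equivalent to

$$\|g\|^2\le\lambda\|g\|_C^2+A\lambda^{-\nu}\langle g,L_Kg\rangle\qquad(g\in\mathcal H_C,\ \lambda>0). \tag{12}$$

On a space $E$ of level $2\lambda$, this yields $\|g\|^2\le2A\lambda^{-\nu}\langle g,L_Kg\rangle$. Sum over an orthonormal basis of $E$ and apply Lemma 1. We obtain $\dim E\lesssim\lambda^{-\nu}\operatorname{vol}(E)$. Thus $\nu_C\le\nu$, which proves $\theta^*(C)\le1/(2+2\nu_C)$.

For the converse, use the kernels of Lemma 2 to define

$$K^\star=\sum_{m\ge1}m^{-2}K_{\lambda_12^{-m}}.$$

The series converges uniformly, so $K^\star$ is a Mercer kernel. Fix $\nu>\nu_C$. For $\lambda=\lambda_12^{-m}$ we have $\log N(\lambda)\lesssim m$, and hence $m^2D(\lambda)(1+\log N(\lambda))\lesssim\lambda^{-\nu}$. Thus (7) gives (12) for $K^\star$ at these values of $\lambda$. Rounding down extends it to all $\lambda<\lambda_1$, and it is trivial for $\lambda\ge\lambda_1$. By Lemma 3, $K^\star$ supplies every $\theta<1/(2+2\nu)$. Let $\nu\downarrow\nu_C$. $\square$

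*Proof of Theorem 2.* We first prove the upper bounds. Let $0<\rho<1/(1+\nu_C)$, and choose $\nu>\nu_C$ with $\rho<1/(1+\nu)$. By (5), $\lambda_j\lesssim j^{-1/\nu}$. The $j$-th eigenvalue of $L_K$ is at most $\operatorname{Tr}(L_K)/j$. Apply the singular value inequality $s_{2j-1}(ST)\le s_j(S)s_j(T)$ to $L_K^{1/2}L_C^{1/2}$. It shows that the $j$-th eigenvalue of $\mathscr L$ is $O(j^{-1-1/\nu})$. Hence $\operatorname{Tr}\mathscr L^{1-\rho}<\infty$.

For $K=K^\star$ we also have $L_C^{1/2}=\mathscr L^{\rho/2}G$ with $G$ bounded. Under (3), $0\preceq\Pi\preceq e^{-T\mathscr L}$. Moreover, $x^pe^{-2Tx}\lesssim(1+T)^{-p}$ on the spectrum of $\mathscr L$. Taking $p=\rho$ and $p=1+\rho$ proves (9). Lemma 5 gives the upper bound in (a) with $\rho=a/(1-a)$, and in (b) with any $\rho\in(a,1/(1+\nu_C))$.

For the lower bounds, suppose that $e_{n+1}=O(n^{-a})$ for every slope. Then $\mathscr L\ne0$. Lemma 4 and the uniform boundedness principle give $\|\Pi_{0,n}L_C^{1/2}\|_{\mathsf{op}}^2\lesssim n^{-a}$. On the spectrum of $\mathscr L$, (3) implies $\prod_k(1-\gamma_ky)\ge1-yT_{0,n}$. Consequently

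$$\|P_xL_C^{1/2}\|_{\mathsf{op}}^2\lesssim n^{-a}\quad\text{whenever }xT_{0,n}\le1/2.$$

If $T_{0,n}=O(n^r)$ with $r>0$, choosing $n\asymp x^{-1/r}$ gives condition (ii) with $\theta=a/(2r)$. By Lemma 3 and Theorem 1,

$$\frac ar\le\frac1{1+\nu_C}. \tag{13}$$

Condition (3) always allows $r=1$. This proves (b).

In the online setting we may assume $a<1$. Put $x_k=\gamma_k\|\mathscr L\|_{\mathsf{op}}$, $v_0=0$ and $v_k=(1-x_k)^2v_{k-1}+x_k^2$. Keeping only the top eigenvalue of $\mathscr L$ in Lemma 4 gives $\sigma^2v_n\le e_{n+1}\lesssim n^{-a}$. Also,

$$x_k^2\le v_k-v_{k-1}+2x_kv_{k-1}.$$

Let $S=\sum_{n<k\le2n}x_k$. Summing and using Cauchy–Schwarz gives $S^2/n\lesssim n^{-a}(1+S)$, so $S\lesssim n^{1-a}$. Adding dyadic blocks gives $T_{0,n}\lesssim n^{1-a}$. Now (13) with $r=1-a$ yields $a\le1/(2+\nu_C)$. $\square$

*Proof of Theorem 3.* Since $\phi_j^2\le j$, the covariance is continuous and $\nu_C\le\alpha_C\le2/b$. For the reverse inequality, define

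$$g(\cos\vartheta)=\left(\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)}\right)^4.$$

This is a polynomial of degree $2m-2$, so it spans a line of level $(2m)^{-b}$. It is bounded below by a positive constant for $0\le\vartheta\le1/m$, and above by $\min\{1,(\pi/(m\vartheta))^4\}$ on $[0,\pi]$. Integration against $\sin\vartheta\,d\vartheta$ gives $\|g\|^2\gtrsim m^{-2}$ and $\|g\|_1\lesssim m^{-2}$. Hence $D((2m)^{-b})\gtrsim m^2$, and $\nu_C=2/b$.

We now split $L^2$ into planes, each containing a uniformly bounded unit vector. The symmetric part of the kernel will damp that vector, and the skew-symmetric part will rotate the other direction into it.

Let $p_l$ be the Legendre polynomial with $p_l(1)=1$. We use Stieltjes' estimate $\|p_{l+2}-p_l\|_\infty\lesssim(l+1)^{-1/2}$; see [18]. It follows from Laplace's formula

$$p_l(\cos\vartheta)=\frac1\pi\int_0^\pi z^l\,d\varphi,\qquad z=\cos\vartheta+i\sin\vartheta\cos\varphi,$$

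since $|z^2-1|\le2\sin\vartheta$ and $|z|^2\le\exp(-\sin^2\vartheta\sin^2\varphi)$.

Let $\mathcal J=\{j\ge1:j\equiv1,2\pmod 4\}$. The planes $W_j=\operatorname{span}(\phi_j,\phi_{j+2})$, $j\in\mathcal J$, decompose $L^2$ orthogonally. Let $\xi_j\in W_j$ be the normalization of $p_{j+1}-p_{j-1}$, and let $\chi_j\in W_j$ be a unit vector orthogonal to it. Since $\|p_{j+1}-p_{j-1}\|\asymp j^{-1/2}$,

$$\|\xi_j\|_\infty\lesssim1,\qquad\|\chi_j\|_\infty\lesssim\sqrt j.$$

Put $\mathcal J_m=\mathcal J\cap[2^{m-1},2^m)$ and $S_m(s,t)=\sum_{j\in\mathcal J_m}\xi_j(s)\chi_j(t)$. We choose the signs of the $\chi_j$ at random, as in the Salem–Zygmund argument [10]. At each point, the squares of the summands add up to $O(4^m)$. The polynomial $S_m$ has degree at most $2^m$ in each variable. By Markov's derivative inequality, its supremum norm is at most twice its largest absolute value on a fixed grid of $O(16^m)$ points. Hoeffding's inequality and a union bound therefore give signs for which $\|S_m\|_\infty\lesssim2^m\sqrt m$.

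With these signs, define

$$K(s,t)=\sum_{m\ge1}\frac1{m^22^m}\Big[\sum_{j\in\mathcal J_m}\xi_j(s)\xi_j(t)+S_m(s,t)-S_m(t,s)\Big].$$

The $m$-th term is uniformly $O(m^{-3/2})$. So $K$ is continuous, and its symmetric part is a Mercer kernel.

Both $L_K$ and $L_C$ preserve each $W_j$. For $j\in\mathcal J_m$, the matrix of $\mathscr L$ in the basis $(\xi_j,\chi_j)$ is $\ell_jM_j$, where

$$\ell_j=\frac{j^{-b}}{m^22^m}\asymp\frac{j^{-b-1}}{\log^2(2j)},\qquad M_j=Q_j^{1/2}\begin{pmatrix}1&-1\\1&0\end{pmatrix}Q_j^{1/2},\qquad Q_j=j^bL_C|_{W_j}.$$

We have $3^{-b}I\preceq Q_j\preceq I$. Thus the $M_j$ are bounded, and their traces and determinants are bounded below by a positive constant. They lie in a compact set of real matrices with spectrum in the open right half-plane.

On this set, the positive definite solution of $M^{\mathsf T}F+FM=I$ depends continuously on $M$. So the solutions $F_j$ are uniformly comparable to $I$. There are therefore $\delta,x_0>0$, independent of $j$, such that for $0\le x\le x_0$,

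$$(I-xM_j)^{\mathsf T}F_j(I-xM_j)=F_j-xI+x^2M_j^{\mathsf T}F_jM_j\preceq(1-\delta x)F_j.$$

For small steps summing to $T$, it follows that $\|\Pi|_{W_j}\|_{\mathsf{op}}^2\lesssim e^{-\delta\ell_jT}$.

Let $0<\rho<b/(b+1)$. Then $j^{-b}\lesssim\ell_j^\rho$ and $\sum_j\ell_j^{1-\rho}<\infty$. Hence

$$\|\Pi L_C^{1/2}\|_{\mathsf{op}}^2\lesssim\sup_j\ell_j^\rho e^{-\delta\ell_jT}\lesssim(1+T)^{-\rho},\qquad \|\Pi\mathscr L\|_{\mathsf{HS}}^2\lesssim\sum_j\ell_j^2e^{-\delta\ell_jT}\lesssim(1+T)^{-1-\rho}.$$

This is (9), and Lemma 5 gives both upper bounds. $\square$
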